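# A Short Proof of Dissipativity for Deep Neural Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the dissipativity theorem of Drgoňa, Tuor, Vasisht and Vrabie for discrete-time neural dynamics. The pre-activations of a network and its aggregate bias terms solve the same affine recursion, so all bias terms cancel in their difference. The theorem follows from this subtraction and the triangle inequality, with no expansion of the network. The proof covers every depth, activation function and norm. It also identifies the exact condition under which the dissipation inequality holds for all output biases.

## 1 Introduction

A deep neural network (DNN) that models a physical process is applied to its own output many times, so one needs to know how much its state can grow in each step. Dissipativity theory [1, 2] expresses such a guarantee as an energy balance. Drgoňa, Tuor, Vasisht and Vrabie [3] associate to a DNN a local linear operator $\mathbf A^\star(\mathbf x)$ and an aggregate bias $\mathbf b^\star(\mathbf x)$. Their main theorem says that if $\|\mathbf A^\star(\mathbf x)\|_2<1$ on a region, then the dynamics are dissipative there with supply rate $\|\mathbf b^\star(\mathbf x)\|_2$.

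In this work, we derive that theorem directly from the definitions by reading the aggregate bias as a second forward pass and subtracting it from the first. The original proof is already elementary, and we keep its storage function and its use of the triangle inequality. What we remove is its longest step, the expansion of the network as a sum of matrix products. Our contributions are:

- A proof of the theorem in two displayed formulas, using no auxiliary lemma.
- A necessary and sufficient condition for the dissipation inequality to hold for all output biases.
- Closed-form case studies on the roles of the hypothesis and the supply rate.

## 2 Related Work

The only earlier proof of the theorem that we know of is the one in [3]. It relies on the pointwise affine (PWA) form of a DNN, quoted from [4, Lemma 1]. Authors in [4] write each layer in affine form, nest the layers, and multiply out. For $L$ hidden layers this gives one linear term and $2L+1$ bias terms. The nested expression is written for activations that vanish at zero, and the general case is left to analogous algebra. A chain of norm estimates in [3] then gives the theorem.

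Later works enforce dissipativity of learned models by perturbing weights [5], by projection [6], or by a constrained parametrization [7]. They concern input-output supply rates, rather than the aggregate bias.

Propagating differences through a network by secant slopes is an established idea, and we borrow it. It underlies the Rescale rule of DeepLIFT [8], which [9] recast as a modified chain rule. It also appears in Lipschitz estimates, for example in [10, Claim C.1]. These works compare two passes through the original network. Our second pass goes through a network whose activations have been frozen to affine maps. A related freezing, by tangents, is used in [11] to study parameter perturbations. Subtracting two solutions of an affine recursion is a textbook device.

## 3 Methods

We first recall the quantities in the statement of the theorem. We then prove it and determine how far its hypothesis can be relaxed. Throughout, $\|\cdot\|$ denotes any norm on $\mathbb R^{n_x}$ and the operator norm it induces.

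### 3.1 Local Linear Operators and Aggregate Biases

Let $\sigma:\mathbb R\to\mathbb R$ be any function, and let $\boldsymbol\sigma$ apply it to each coordinate of a vector. Weights $\mathbf W_0,\dots,\mathbf W_L$ and biases $\mathbf b_0,\dots,\mathbf b_L$ of compatible sizes define a DNN $\mathbf f_\theta:\mathbb R^{n_x}\to\mathbb R^{n_x}$ by

$$
\mathbf z_0=\mathbf W_0\mathbf x+\mathbf b_0,\qquad
\mathbf z_l=\mathbf W_l\boldsymbol\sigma(\mathbf z_{l-1})+\mathbf b_l\quad(1\le l\le L),\qquad
\mathbf f_\theta(\mathbf x)=\mathbf z_L. \tag{1}
$$

Let $\boldsymbol\Lambda_l$ be the diagonal matrix with entry $(\sigma(z)-\sigma(0))/z$ for each coordinate $z$ of $\mathbf z_l$. At $z=0$ the quotient may be assigned any fixed value. Whatever value is chosen,

$$
\boldsymbol\sigma(\mathbf z_l)-\boldsymbol\sigma(\mathbf 0)=\boldsymbol\Lambda_l\mathbf z_l. \tag{2}
$$

As in [3], the *local linear operator* is

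$$
\mathbf A^\star(\mathbf x)=\mathbf W_L\boldsymbol\Lambda_{L-1}\mathbf W_{L-1}\cdots\boldsymbol\Lambda_0\mathbf W_0, \tag{3}
$$

and the *aggregate bias* is $\mathbf b^\star(\mathbf x)=\mathbf b^\star_L$, where

$$
\mathbf b^\star_0=\mathbf b_0,\qquad
\mathbf b^\star_l=\mathbf W_l\boldsymbol\Lambda_{l-1}\mathbf b^\star_{l-1}+\mathbf W_l\boldsymbol\sigma(\mathbf 0)+\mathbf b_l\quad(1\le l\le L). \tag{4}
$$

We use (3) and (4) only as definitions and do not assume the PWA form.

### 3.2 Dissipativity of Deep Neural Dynamics

Iterating the network gives the system

$$
\mathbf x_{t+1}=\mathbf f_\theta(\mathbf x_t). \tag{5}
$$

**Definition 3.1.** *Dissipative System [2, 3].* System (5) is *dissipative* over $\mathcal X\subseteq\mathbb R^{n_x}$, with supply rate $s$ and storage function $V:\mathbb R^{n_x}\to[0,\infty)$, if $V(\mathbf 0)=0$ and $V(\mathbf x_{t+1})-V(\mathbf x_t)\le s(\mathbf x_t)$ whenever $\mathbf x_t\in\mathcal X$.

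*Remark.* For a nonnegative supply rate, $V\equiv0$ always meets this definition. The substance of [3, Theorem 1] is therefore the inequality for the storage function $V(\mathbf x)=\|\mathbf x\|_2$ used in its proof. We make the storage function part of the statement below. The Euclidean norm with the strict hypothesis $\|\mathbf A^\star(\mathbf x)\|_2<1$ gives the result of [3].

**Theorem 1.** *Dissipativity of Deep Neural Dynamics:* if $\|\mathbf A^\star(\mathbf x)\|\le1$ for all $\mathbf x\in\mathcal X$, then system (5) is dissipative over $\mathcal X$ with storage function $\|\mathbf x\|$ and supply rate $\|\mathbf b^\star(\mathbf x)\|$. That is, every $\mathbf x\in\mathcal X$ satisfies

$$
\|\mathbf f_\theta(\mathbf x)\|-\|\mathbf x\|\le\|\mathbf b^\star(\mathbf x)\|. \tag{6}
$$

*Proof.* Fix $\mathbf x\in\mathcal X$. Subtracting (4) from (1) and using (2) gives, for $1\le l\le L$,

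$$
\mathbf z_l-\mathbf b^\star_l
=\mathbf W_l\big(\boldsymbol\sigma(\mathbf z_{l-1})-\boldsymbol\sigma(\mathbf 0)-\boldsymbol\Lambda_{l-1}\mathbf b^\star_{l-1}\big)
=\mathbf W_l\boldsymbol\Lambda_{l-1}\,(\mathbf z_{l-1}-\mathbf b^\star_{l-1}). \tag{7}
$$

This difference starts at $\mathbf z_0-\mathbf b_0^\star=\mathbf W_0\mathbf x$, so by (3) it ends at $\mathbf z_L-\mathbf b_L^\star=\mathbf A^\star(\mathbf x)\mathbf x$. Hence

$$
\|\mathbf f_\theta(\mathbf x)\|-\|\mathbf b^\star(\mathbf x)\|
\le\|\mathbf z_L-\mathbf b^\star_L\|
=\|\mathbf A^\star(\mathbf x)\mathbf x\|
\le\|\mathbf x\|, \tag{8}
$$

which is (6). $\square$

*Remark.* The cancellation in (7) has a geometric explanation. Fix $\mathbf x$ and replace each neuron's activation by the line through $(0,\sigma(0))$ whose slope is that neuron's entry of $\boldsymbol\Lambda_l$. The resulting network $\mathbf g$ is affine, with linear part $\mathbf A^\star(\mathbf x)$. Its forward pass at $\mathbf x$ is (1), and its forward pass at $\mathbf 0$ is (4). So (8) says that the nonexpansive map $\mathbf g$ does not increase the distance between $\mathbf x$ and $\mathbf 0$.

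The proof applies $\mathbf A^\star(\mathbf x)$ to the single vector $\mathbf x$, which leads to an exact condition.

**Corollary 2.** *Dissipativity for All Output Biases:* fix $\mathbf x$ and all network parameters except $\mathbf b_L$. Then (6) holds at $\mathbf x$ for every $\mathbf b_L$ if and only if

$$
\|\mathbf A^\star(\mathbf x)\mathbf x\|\le\|\mathbf x\|. \tag{9}
$$

*Proof.* The matrix $\mathbf A^\star(\mathbf x)$ does not depend on $\mathbf b_L$. The hypothesis of Theorem 1 was used only for the last inequality in (8), which is (9). This proves sufficiency.

Conversely, $\mathbf b^\star(\mathbf x)-\mathbf b_L$ does not depend on $\mathbf b_L$ by (4), so we can choose $\mathbf b_L$ with $\mathbf b^\star(\mathbf x)=\mathbf 0$. Then $\mathbf f_\theta(\mathbf x)=\mathbf z_L-\mathbf b_L^\star=\mathbf A^\star(\mathbf x)\mathbf x$, and (6) becomes (9). $\square$

### 3.3 Practical Evaluation of the Condition

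The left side of (9) equals $\|\mathbf z_L-\mathbf b^\star_L\|$. It can therefore be evaluated at a given state by running (1) and (4) side by side. This costs two matrix-vector products per layer, and neither $\mathbf A^\star(\mathbf x)$ nor its operator norm has to be computed.

## 4 Case Studies

Both examples use $L=1$, the ReLU activation $\sigma(z)=\max(z,0)$, and the Euclidean norm.

**Effect of the gain.** Take the scalar network $f_\theta(x)=a\,\sigma(x)+1$ with $a>0$, and let $\mathcal X=(0,\infty)$. On this region $A^\star(x)=a$, $b^\star(x)=1$, and

$$
|f_\theta(x)|-|x|=1-(1-a)x.
$$

Thus (6) holds exactly when $a\le1$, so the threshold in Theorem 1 cannot be raised. Letting $x\to0$ shows that the supply rate cannot be multiplied by any constant smaller than one.

**Effect of the direction.** For $K>0$ take

$$
\mathbf W_0=\begin{bmatrix}K&1\\K&0\end{bmatrix},\qquad
\mathbf W_1=\begin{bmatrix}1&-1\\0&0\end{bmatrix},\qquad
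\mathbf b_0=\mathbf 0,
$$

with $\mathbf b_1$ arbitrary. At $\mathbf x=(u,v)$ we have $\mathbf A^\star(\mathbf x)\mathbf x=(\sigma(Ku+v)-\sigma(Ku),\,0)$, whose norm is at most $|v|$. By Corollary 2, inequality (6) holds on the whole plane.

At $\mathbf x=(-1,K+1)$, however, we have $\boldsymbol\Lambda_0=\operatorname{diag}(1,0)$ and $\|\mathbf A^\star(\mathbf x)\|_2=\sqrt{K^2+1}$. So condition (9) covers networks whose local operator norms are arbitrarily large.

## 5 Conclusions

The dissipativity theorem of [3] follows from subtracting the recursion for the aggregate bias from the recursion for the network. The layer biases and the offsets $\sigma(0)$ cancel at once, so they need not be expanded or treated separately. The argument works in any norm, and it shows that the operator norm hypothesis can be weakened to $\|\mathbf A^\star(\mathbf x)\mathbf x\|\le\|\mathbf x\|$. No further weakening is possible if (6) is to hold for every output bias.
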